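\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\se}{\mathsf e}
\newcommand{\II}{\mathrm{II}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{Stochastic Proximal Subgradient Descent Accumulates\\ on Whole Strata of Minimizers}
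\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which sets can be the accumulation set of the stochastic proximal subgradient descent when the noise is nondegenerate and the stepsizes, like $n^{-1/2}$, are not square summable. For semialgebraic or subanalytic data, we split the local minimizers in any ball into finitely many connected manifolds with the following property: almost surely, a run that remains in the ball accumulates either at every point of such a manifold or at none. The manifolds do not depend on the initial point, the stepsizes or the law of the noise. In particular, even when the minimizers form a continuum, only finitely many of them can be the limit of the algorithm. The minimizers that are accumulation points also inherit all continuous linear symmetries of the problem. The proof rests on a logarithmic Euler identity, which holds for every Lipschitz subanalytic function. The finiteness statement is false for general definable functions.
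\end{abstract}

\section{Introduction}

Fix a nonempty closed convex set $\cX\subset\R^d$ and locally Lipschitz functions $f,g:\R^d\to\R$. The stochastic proximal subgradient descent (SPGD) looks for a minimizer of $F=f+g$ on $\cX$ through the recursion
\begin{equation}\label{eq:spgd}
x_{n+1}\in\argmin_{y\in\cX}\Big\{g(y)+\frac1{2\gamma_n}\norm{y-(x_n-\gamma_nv_n+\gamma_n\eta_{n+1})}^2\Big\}.
\end{equation}
Here $v_n\in\partial f(x_n)$ is a Clarke subgradient, $\gamma_n$ is a stepsize and $\eta_{n+1}$ is a centered noise.

Under standard assumptions, the accumulation set $L=\acc\{x_n\}$ of a bounded run consists of critical points \cite{DDKL}. It may contain more than one point \cite{RZ}. Extending the deterministic results of Bolte, Pauwels and R\'ios-Zertuche \cite{BPR}, Schechtman \cite{Sch} showed that the iterates then oscillate around $L$, and that the center of the oscillations travels through $L$ ever more slowly. These results take $L$ as given. Our question is about the set itself: \emph{which sets can $L$ be?}

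For quickly decreasing stepsizes, $L$ is known to be a point in several cases. See Dereich and Kassing \cite{DK} for smooth \L ojasiewicz functions, and Lai and Song \cite{LS} and Chzhen and Schechtman \cite{CS} for the deterministic subgradient method on semialgebraic functions with $\gamma_n$ of order $1/n$. That point may lie anywhere in a continuum of minimizers. However, the setting of \cite{Sch} also allows $\sum\gamma_n^2=+\infty$, and in particular the common choice $\gamma_n=n^{-1/2}$. The noise then never stops pushing the iterates along the set of minimizers.

The closest work on this effect that we know is by Li, Wang and Arora \cite{LWA}, who build on Katzenberger \cite{Kat}. They consider a smooth function whose minimizers form a manifold with nondegenerate normal Hessian. As a constant stepsize tends to zero, they obtain a diffusion on this manifold, over bounded intervals of the clock $\sum\gamma_n^2$. This does not apply when the function is nonsmooth or degenerate, or when the set of minimizers is singular. In such cases the oscillations across the set create a drift along it, which could a priori overpower the noise and hold the iterates at any place.

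We show that this does not happen for subanalytic problems. First, we prove that the local minimizers belonging to $L$ form a union of strata of a finite stratification that depends only on the problem and on a bounded region containing the run. No convexity, smoothness, growth or genericity condition is required. Second, we deduce that they form a set invariant under the continuous linear symmetries of the problem. Finally, two examples delimit the result. The union of strata can be smaller than a connected component of minimizers, and the theorem fails once the exponential function is allowed. To our knowledge, the question had not been considered before.

\medskip
\noindent\textbf{Paper organisation.} Section~\ref{sec:prelim} collects the facts of subanalytic geometry that we use and defines the stratification. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

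\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\mathbb B$ for the closed unit ball, $d_K$ for the distance to a set $K$ (with $d_\emptyset=+\infty$), $t_+=\max(t,0)$, and $\cN_\cX$ for the normal cone of $\cX$. The set of local minimizers of $F$ on $\cX$ is denoted by $\cM$. The positive constants $c,C$ are deterministic and may differ at each occurrence. A map $G$ \emph{has modulus} $\omega$ if $\norm{G(x)-G(y)}\le C\omega(\norm{x-y})$. We set
\[
\ell(r)=\log(3+1/r),\qquad \omega_0(r)=r,\qquad \omega_1(r)=r\ell(r),\qquad \Lambda(u)=\ell(\norm u)\,u,
\]
with $\omega_1(0)=0$ and $\Lambda(0)=0$. The function $\omega_1$ is increasing and concave, and $\Lambda$ has modulus $\omega_1$. If $\norm u\le r$, then $\norm{\Lambda(u)-\ell(r)u}\le r$. Consequently,
\begin{equation}\label{eq:quasi}
\norm{\Lambda(u+v)-\Lambda(u)-\Lambda(v)}\le3(\norm u+\norm v).
\end{equation}

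\subsection{Subanalytic sets}

Semialgebraic functions and real analytic functions are subanalytic, and so are the sums, products, maxima and compositions of continuous subanalytic functions. Bounded subanalytic sets are definable in the polynomially bounded o-minimal structure $\R_{\rm an}$ \cite{vdDM}. In particular, curve selection holds, and a positive function of $\rho>0$ definable in $\R_{\rm an}$ exceeds some power $\rho^M$ for small $\rho$. We use two further facts.
\begin{enumerate}
\item[(S1)] \emph{Monomialization} (Hironaka; see \cite[Th.~0.1 and Sec.~4]{BM}). Let $A$ be compact and subanalytic, and let $u_1,\dots,u_k$ be analytic functions on the ambient space. There are a compact analytic manifold and an analytic map $\sigma$ from it onto $A$ such that, in suitable coordinates around each point, every $u_i\circ\sigma$ is either zero or a monomial times a nonvanishing analytic function.
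\item[(S2)] \emph{Quasiconvex decomposition} \cite{Kur}. A bounded subanalytic set is a finite union of sets $D$ such that any $x,y\in D$ are joined in $D$ by a path of length at most $C\norm{x-y}$.
\end{enumerate}

\subsection{Stratifications}

A \emph{stratification} of a compact set is a finite partition into connected subanalytic $C^1$ submanifolds, called strata, such that the closure of each stratum is a union of strata. We write $\Sigma^j$ for the union of the strata of dimension at most $j$, and $d_j=d_{\Sigma^j}$. The tangent space at $x$ to the stratum of $x$ is $T_x$, the orthogonal projection on it is $P_x$, and $P_x^\perp=I-P_x$. A vector field $w$ is \emph{stratified} if $w(x)\in T_x$ wherever it is defined. A stratification is \emph{compatible} with a set if that set is a union of strata.

We state the existence of Lipschitz stratifications, in the sense of Mostowski, through their characterization by vector fields.

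\begin{theorem}[Parusi\'nski {\cite[Prop.~1.5]{Par88}, \cite{Par94}}]\label{th:lip}
A nonempty compact subanalytic set has a stratification with analytic strata and $\Sigma^0\ne\emptyset$, compatible with any given finite family of subanalytic subsets, and with the following property. There is $C$ such that, for every $j\ge1$ and every compact $K$ with $\Sigma^{j-1}\subset K\subset\Sigma^j$, each $1$-Lipschitz stratified field on $K$ extends to a $C$-Lipschitz stratified field on the whole set.
\end{theorem}

Suppose now that $f,g,\cX$ are subanalytic. A \emph{window} is a compact convex subanalytic set $Q\subset\R^d$ with nonempty interior, for instance a ball. By the projection formula of \cite{BDLS}, $Q$ has a stratification $\cS_0$, compatible with $\cX\cap Q$ and $\cM\cap Q$, such that $f$ and $g$ are $C^1$ on each stratum and
\begin{equation}\label{eq:proj}
P_x\partial f(x)=\{\nabla_{\cS_0}f(x)\},\qquad P_x\partial g(x)=\{\nabla_{\cS_0}g(x)\},\qquad P_x\cN_\cX(x)=\{0\}\ \text{ if }x\in\cX .
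\end{equation}
Here $\nabla_{\cS_0}$ is the gradient along the stratum of $x$. The last equality holds because this stratum lies in $\cX$. These identities pass to every finer stratification. Since $\nabla_{\cS_0}F=0$ on the strata contained in $\cM$, the set $\mathcal V=F(\cM\cap Q)$ is finite.

\begin{definition}\label{def:adm}
Let $\cS_0$ be as above, and let $\hat Q=Q\times[-R,R]$ with $R$ large. Take a stratification of $\hat Q$ as in Th.~\ref{th:lip}, compatible with $S_0\times\{0\}$ and with the graph of $(F-F^*)|_{S_0}$, for all $S_0\in\cS_0$ and $F^*\in\mathcal V$. Its strata contained in $Q\times\{0\}$ form a stratification $\cS$ of $Q$. Any $\cS$ obtained in this way is called \emph{admissible}.
\end{definition}

Every window has an admissible stratification, and its construction does not involve the algorithm.

\section{Main results}\label{sec:main}

The optimality condition in \eqref{eq:spgd} gives
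\begin{equation}\label{eq:iter}
x_{n+1}=x_n-\gamma_n(v_n+v_n^g+v_n^\cX)+\gamma_n\eta_{n+1},\qquad v_n^g\in\partial g(x_{n+1}),\quad v_n^\cX\in\cN_\cX(x_{n+1}).
\end{equation}
The first assumption is on the problem, and the second is on the algorithm.

\begin{assumption}\label{hyp:data}
The set $\cX$ is nonempty, closed, convex and subanalytic. The functions $f$ and $g$ are locally Lipschitz and subanalytic.
\end{assumption}

\begin{assumption}\label{hyp:algo}
There is $q>2$ such that the following holds.
\begin{enumerate}[i)]
\item The sequences $(x_n)$ and $(\eta_n)$ are adapted to a filtration $(\cF_n)$, and $\E[\eta_{n+1}|\cF_n]=0$.
\item For each compact $K$ there are constants $c_K,C_K>0$ such that, for all $n$, on $\{x_n\in K\}$,
\[
\E[\norm{\eta_{n+1}}^q|\cF_n]\le C_K,\qquad \E[\eta_{n+1}\eta_{n+1}^\top|\cF_n]\succeq c_KI .
\]
\item The stepsizes are deterministic and nonincreasing, and $\sum\gamma_n^2=+\infty$. Moreover, $cn^{-\beta}\le\gamma_n\le Cn^{-\alpha}$ for some $\beta<1$ and $\alpha>1/(1+q/2)$.
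\end{enumerate}
\end{assumption}

The bound on $\alpha$ is the polynomial form of the condition $\sum\gamma_n^{1+q/2}<+\infty$ of \cite{Sch}. For nondegenerate Gaussian or bounded noise, all the stepsizes $\gamma_n=\gamma_1n^{-\alpha}$ with $0<\alpha\le1/2$ are covered. The noise may be discrete, and its law may depend on the whole past.

For a window $Q$, let $\Omega_Q$ be the event that $(x_n)$ is bounded and $L\subset\intr Q$. Every bounded run belongs to $\Omega_Q$ for a large enough ball $Q$.

\begin{theorem}[Whole strata]\label{th:main}
Let Assumption~\ref{hyp:data} hold and let $\cS$ be an admissible stratification of a window $Q$. For every SPGD sequence satisfying Assumption~\ref{hyp:algo}, almost surely on $\Omega_Q$, each stratum $S\subset\cM$ satisfies
\[
S\subset L\qquad\text{or}\qquad S\cap L=\emptyset .
\]
\end{theorem}

The next statement follows at once, by taking the closed unions of strata and the strata of dimension zero.

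\begin{corollary}[Finitely many outcomes]\label{cor:finite}
Under Assumption~\ref{hyp:data}, there are a finite family $\mathcal L$ of compact subanalytic sets and a finite set $\mathcal P$, depending only on $f,g,\cX,Q$, with the following property. Under Assumption~\ref{hyp:algo}, almost surely on $\Omega_Q$:
\begin{enumerate}[i)]
\item if all the accumulation points are local minimizers, then $L\in\mathcal L$;
\item if $(x_n)$ converges to a local minimizer, then its limit belongs to $\mathcal P$.
\end{enumerate}
\end{corollary}

Thus no choice of the initial point, and no adaptive choice of the noise within Assumption~\ref{hyp:algo}, can make the algorithm converge to a local minimizer in $\intr Q\setminus\mathcal P$. Both the nondegeneracy and the condition $\sum\gamma_n^2=+\infty$ are needed. Indeed, take $f=g=0$ and $\cX=\R^d$. Without noise every point is a limit, and with Gaussian noise and square summable steps the limit has a density.

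An admissible stratification need not respect the symmetries of the problem, and neither does the algorithm. The accumulation set nevertheless does.

\begin{theorem}[Symmetries]\label{th:sym}
Let Assumptions~\ref{hyp:data} and~\ref{hyp:algo} hold. Let $(\Phi_t)_{t\in\R}$ be a continuous one-parameter group of linear maps preserving $f$, $g$ and $\cX$. Almost surely, if $(x_n)$ is bounded and $x\in L\cap\cM$, then $\Phi_tx\in L$ for all $t$.
\end{theorem}

Consider for example an unconstrained factorization loss $f(U,W)=\varphi(UW^\top)$. If $g=0$, the symmetry $(e^tU,e^{-t}W)$ shows that, almost surely, a run which accumulates at a nonzero local minimizer is unbounded. The customary boundedness assumption then excludes all the successful runs. If $g$ is a multiple of $\norm U_F^2+\norm W_F^2$, a bounded run which accumulates at a local minimizer $(U,W)$ also accumulates at $(UO,WO)$ for every rotation $O$. The motion of smooth SGD along symmetry directions has been studied through continuous-time models, see \cite{Kun}.

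The main tool is the following deterministic statement.

\begin{proposition}[Logarithmic Euler identity]\label{pr:test}
Let Assumption~\ref{hyp:data} hold and let $\cS$ be an admissible stratification of $Q$.
\begin{enumerate}[i)]
\item There is a $C^1$ function $V:\R^d\to\R$, whose gradient has modulus $\omega_1$ and is stratified on $Q$, such that for all $x\in Q$ and $F^*\in\mathcal V$, with $u=F(x)-F^*$,
\[
\big|\scal{\nabla V(x)}{\nabla_\cS F(x)}-u\,\ell(|u|)\big|\le C|u| .
\]
\item Let $E$ be a compact subset of a stratum of positive dimension, and let $\varphi:\R^d\to\R$ be smooth. There is a $C^1$ function $h$, equal to $\varphi$ on $E$, whose gradient is Lipschitz and is stratified on $Q$, such that for the same $x$ and $u$,
\[
|\scal{\nabla h(x)}{\nabla_\cS F(x)}|\le C|u| .
\]
\end{enumerate}
\end{proposition}

The function $h$ measures the position along a stratum, and its drift in one step is at most $C\gamma_nu$. The function $V$ decreases by about $\gamma_nu\log(1/u)$, at a second-order cost $\gamma_n^2\log(1/\gamma_n)$. Once $u$ is polynomially small, adding a multiple of $V/\log n$ to $h$ cancels the two logarithms. What remains is an adverse drift of order $\gamma_n^2$, which is too weak to confine a nondegenerate noise.

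Our first example shows that strata cannot be replaced by connected components of $\cM$.

\begin{proposition}[Convergence without square summability]\label{pr:ex1}
Let $f(s,y)=s^{14}y^2+y^{16}$, $g=0$ and $\cX=[-1,1]^2$, so that the minimizers form the segment $\{y=0\}$. Let the $\eta_n$ be independent and uniform on $\{-1,1\}^2$, and let $\gamma_n=n^{-\alpha}$ with $4/9<\alpha\le1/2$. From any deterministic initial point, $x_n\to(0,0)$ almost surely.
\end{proposition}

The results of \cite{DDKL,Sch} hold in every o-minimal structure. Ours do not, because a single extra logarithm in the drift is enough to defeat the noise.

\begin{proposition}[Failure for definable functions]\label{pr:ex2}
Let $\cX=[-\frac12,\frac12]^3$, $g=0$, $\gamma_n=n^{-1/2}$, and let $f$ be a locally Lipschitz function, definable in $\R_{\exp}$, which is given near $\cX$ by
\[
f(s,y,z)=|y|^{2e^s}+|z|^{2e^{-s}} .
\]
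For every $s^*\in(-\frac12,\frac12)$ there is a bounded noise satisfying Assumption~\ref{hyp:algo} for which $x_n$ converges almost surely to the minimizer $(s^*,0,0)$.
\end{proposition}

We end with two comments on the scope of Th.~\ref{th:main}. It does not say which union of strata occurs for a given noise. It also makes no claim about accumulation points that are not local minimizers, which can exist for bounded noise \cite{LH}. Local minimality enters through the sign of $u$ in Prop.~\ref{pr:test}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Prop.~\ref{pr:test}}

In this subsection we work in $\R^{d+1}$, with the stratification of $\hat Q$ from Definition~\ref{def:adm}. For $x\in\hat Q$, let
\[
B_x=\{w(x): w\text{ is a $1$-Lipschitz stratified field on }\hat Q\}.
\]
This is a convex symmetric subset of $T_x$. For $x\notin\hat Q$, put $B_x=B_{\bar x}$, where $\bar x$ is the projection of $x$ on the convex set $\hat Q$. Errors will be measured by the sets $\cE(x,r)=B_x+r\mathbb B$. They satisfy
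\begin{align}
\cE(x,r)&\subset\cE(y,r+\norm{x-y})&&\text{for all }x,y,\label{eq:B1}\\
T_x\cap\cE(x,d_{j-1}(x))&\subset CB_x&&\text{for }x\in\Sigma^j\setminus\Sigma^{j-1},\ j\ge1.\label{eq:B2}
\end{align}
The first inclusion follows from the definition. For the second, if $a\in T_x$ and $\norm a\le d_{j-1}(x)$, apply Th.~\ref{th:lip} to the field equal to $a$ at $x$ and to $0$ on $\Sigma^{j-1}$.

We first find the vectors that $\nabla V$ should approximate.

\begin{lemma}\label{lm:euler}
There is a map $\se:\R^{d+1}\to\R^{d+1}$, stratified on $\hat Q$, such that
\begin{equation}\label{eq:euler}
\se(x)-\se(y)-\Lambda(x-y)\in C\cE(y,\norm{x-y})\qquad\text{for all }x\in\R^{d+1},\ y\in\hat Q .
\end{equation}
\end{lemma}

\begin{proof}
We claim that every tuple $(z_i)$ of at most $2d+4$ points of $\hat Q$ has an \emph{Euler family}. By this we mean vectors $e_i\in T_{z_i}$ such that
\[
\norm{e_i-e_k-\Lambda(z_i-z_k)}\le C\norm{z_i-z_k}\qquad\text{for all }i,k,
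\]
with $C$ independent of the tuple.

The tuple lies in one of finitely many products $A$ of strata. Apply (S1) to $\overline A$ and to all the coordinates of all the differences $z_i-z_k$. Finitely many relatively compact charts cover the source of $\sigma$. Write $(z_i)=\sigma(t)$ in one of them, and let $\xi$ have coordinates $\xi_p=t_p\log(1/|t_p|)$, with $\xi_p=0$ if $t_p=0$. Since $A$ is open in $\overline A$, the vector $(e_i)=D\sigma(t)\xi$ is tangent to $A$. If $u$ is a monomial times a nonvanishing function, then
\[
Du(t)\xi=u(t)\log(1/|u(t)|)+O(|u(t)|),
\]
where both sides are zero if $u(t)=0$. When $u$ is a coordinate of the bounded vector $z_i-z_k$, the right-hand side equals $\ell(\norm{z_i-z_k})u+O(\norm{z_i-z_k})$. This proves the claim.

For each $x\in\hat Q$, fix nearest points $x^i\in\Sigma^i$ for $0\le i\le d+1$, so that $x^{d+1}=x$. Let $\se(x)$ be the last vector of an Euler family for this tuple. We show that another Euler family would change $\se(x)$ only by an element of $CB_x$.

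The difference $(b_i)$ of two families satisfies $b_i\in T_{x^i}$ and $\norm{b_i-b_{d+1}}\le Cd_i(x)$. We prove by induction on $i$ that $b_{d+1}\in C\cE(x,d_i(x))$. For $i=0$ this holds because $b_0=0$. The step from $i-1$ to $i$ is immediate if $d_i(x)\ge d_{i-1}(x)/2$. Otherwise $d_{i-1}(x^i)\ge d_{i-1}(x)/2>0$, and \eqref{eq:B1} gives $b_i\in C\cE(x^i,d_{i-1}(x^i))$. Hence $b_i\in CB_{x^i}$ by \eqref{eq:B2}, and \eqref{eq:B1} completes the step. For $i=d+1$ we get $b_{d+1}\in CB_x$.

For $x,y\in\hat Q$, an Euler family for the union of the tuples $(x^i)$ and $(y^i)$ now gives \eqref{eq:euler}. For $x\notin\hat Q$, set $\se(x)=\se(\bar x)+\Lambda(x-\bar x)$ and use \eqref{eq:quasi}.
\end{proof}

The two parts of Prop.~\ref{pr:test} correspond to the two values of a parameter $\lambda\in\{0,1\}$. We say that a $C^1$ function $V$ on $\R^{d+1}$ \emph{fits} a nonempty compact set $K$ if $\nabla V$ has modulus $\omega_\lambda$ and
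\begin{equation}\label{eq:fit}
\nabla V(x)-\lambda\se(x)\in C\cE(x,d_K(x))\qquad\text{for all }x\in\R^{d+1}.
\end{equation}

\begin{lemma}\label{lm:ext}
Let $j\ge1$, and let $K$ be compact with $\Sigma^{j-1}\subset K\subset\Sigma^j$. If $V$ fits $K$, then some function equal to $V$ on $K$ fits $\Sigma^j$.
\end{lemma}

\begin{proof}
Decompose the manifold $M=\Sigma^j\setminus\Sigma^{j-1}$ by (S2). It is enough to pass from $K$ to $K'=K\cup\overline D$, where $D$ is one of the pieces.

\emph{Step 1: the tangential gradient.} For $z\in M$, let $a(z)=P_z\nabla V(z)$ and $a^\perp(z)=P_z^\perp\nabla V(z)$. Since $d_K\le d_{j-1}$, \eqref{eq:fit} and \eqref{eq:B2} give
\begin{equation}\label{eq:a}
\norm{a^\perp(z)}\le Cd_K(z),\qquad a(z)-\lambda\se(z)\in CB_z .
\end{equation}
Let $y\in M$. The projection $P_y^\perp$ annihilates $B_y$ and $\se(y)$. Therefore \eqref{eq:B1}, \eqref{eq:B2}, \eqref{eq:euler} and \eqref{eq:a} yield
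\begin{equation}\label{eq:PP}
\begin{split}
\norm{P_y-P_z}=\norm{P_y^\perp P_z}&\le C\norm{y-z}/d_{j-1}(z),\\
\norm{P_y^\perp a(z)}&\le C\norm{y-z}+\lambda\ell(\norm{y-z})\norm{P_y^\perp(z-y)} .
\end{split}
\end{equation}
Together with the identity
\[
a^\perp(y)-a^\perp(z)=P_y^\perp(\nabla V(y)-\nabla V(z))+P_y^\perp a(z)+(P_z-P_y)a^\perp(z),
\]
this shows that $a^\perp$, and hence $a$, has modulus $\omega_\lambda$ on $M$. Now let $y\to z$ in \eqref{eq:PP}. For fixed $z$ we have $P_y^\perp(z-y)=O(\norm{y-z}^2)$, so the second fundamental form of $M$ satisfies
\begin{equation}\label{eq:II}
\norm{\II_z}\le C/d_{j-1}(z),\qquad\norm{\II_z(a(z),\cdot)}\le C .
\end{equation}

\emph{Step 2: a tube around $D$.} The manifold $M$ is closed in the complement of $\Sigma^{j-1}$. By the first bound in \eqref{eq:II}, there is $c_0>0$ with the following properties. Through each $z\in M$ passes a graph $W_z\subset M$ of slope at most $1/10$ over the ball of radius $c_0d_{j-1}(z)$ in $z+T_z$. The nearest-point projection on $W_z$ is smooth and $2$-Lipschitz on $B(z,c_0d_{j-1}(z)/4)$. Every path in $M$ that starts at $z$ and has length less than $c_0d_{j-1}(z)$ stays in $W_z$.

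Fix a small $c\in(0,1/4)$ and let $N=\{d_D<4cd_K\}$. For $x\in N$, choose $z\in D$ with $\norm{x-z}<4cd_K(x)$, and let $\pi(x)$ be the projection of $x$ on $W_z$. The result does not depend on $z$. Indeed, two choices of $z$ are joined by a path in $D$ of length $O(cd_K(x))$. For small $c$, both projections thus lie in both graphs, and so they coincide.

The map $\pi$ is smooth on $N$. The vector $\nu(x)=x-\pi(x)$ is normal to $M$ at $\pi(x)$, and $\norm\nu\le d_D=d_{K'}$ on $N$. We have the usual formula $D\pi=(I-A)^{-1}P_\pi$, where $A$ is the symmetric operator on $T_\pi$ associated with $\scal{\II_\pi(\cdot,\cdot)}\nu$. By \eqref{eq:II}, $\norm A\le1/2$ for small $c$, and $\norm{A\,a(\pi)}\le C\norm\nu$. Define on $N$
\[
\tilde V=V\circ\pi+\lambda\int_0^{\norm\nu}\omega_1(r)\,dr,\qquad\tilde G=a\circ\pi+\lambda\Lambda(\nu).
\]
Then
\begin{equation}\label{eq:tube}
\norm{\nabla\tilde V-\tilde G}\le C\norm\nu,\qquad
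\tilde G(x)-\lambda\se(x)\in C\cE(x,\norm{\nu(x)}),\qquad
|\tilde V-V|\le C\norm\nu d_K .
\end{equation}
The first estimate holds because $\nabla\tilde V-\tilde G=(I-A)^{-1}A\,a(\pi)$. The second follows from \eqref{eq:a} and \eqref{eq:euler}. For the third, \eqref{eq:fit} and \eqref{eq:euler} give, for $t\in[0,1]$,
\[
\nabla V(\pi+t\nu)\in\lambda\se(\pi)+\lambda\Lambda(t\nu)+C\cE(\pi,d_K(x)).
\]
Take the scalar product with $\nu$, which is orthogonal to $\se(\pi)$ and $B_\pi$, and integrate in $t$.

\emph{Step 3: gluing.} Let $\chi=\min\{1,(2-d_D/(cd_K))_+\}$ off $K$, and $\chi=0$ on $K$. Off $K$ we have $\norm{\nabla\chi}\le C/d_K$ almost everywhere. Put
\[
U=V+\chi(\tilde V-V),\qquad G=\nabla V+\chi(\tilde G-\nabla V).
\]
By \eqref{eq:a}, $\norm{\tilde G-\nabla V}\le C\omega_\lambda(d_K)$ on $N$. If $\chi(x)>0$, the ball $B(x,cd_K(x)/2)$ lies in $N$, and $\tilde G-\nabla V$ has modulus $\omega_\lambda$ on it. For $y$ in this ball we also have
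\[
|\chi(x)-\chi(y)|\,\omega_\lambda(d_K(x))\le C\omega_\lambda(\norm{x-y}).
\]
For $y$ outside the ball, $d_K(x)+d_K(y)\le C\norm{x-y}$. It follows that $G$ has modulus $\omega_\lambda$ on $\R^{d+1}$.

By \eqref{eq:tube}, $U-V=O(d_K^2)$, the function $U$ is locally Lipschitz, and
\begin{equation}\label{eq:glue}
\norm{\nabla U-G}\le Cd_{K'}\ \text{ a.e.},\qquad G(x)-\lambda\se(x)\in C\cE(x,d_{K'}(x))\ \text{ for all }x.
\end{equation}
For the inclusion we used the convexity of $\cE(x,r)$ and the fact that $d_K\le Cd_{K'}$ wherever $\chi<1$.

\emph{Step 4: smoothing.} We follow Whitney's construction. Write $\delta=d_{K'}$ and $\rho=\delta/(4\ell(\delta)^\lambda)$. The function $\rho$ is $\frac12$-Lipschitz, and $\omega_\lambda(\rho)\le C\delta$. By \cite[Th.~1.4.10]{Hor}, the complement of $K'$ has a smooth partition of unity $(\theta_k)$ of bounded overlap, with $\theta_k$ supported in a ball $B(z_k,\rho(z_k))$ and $\norm{D^i\theta_k}\le C\rho^{-i}$ for $i\le2$. Let $U_k(x)=U(z_k)+\scal{G(z_k)}{x-z_k}$. On the $k$-th ball, \eqref{eq:glue} and the modulus of $G$ give
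\[
\norm{\nabla U_k-G}\le C\delta,\qquad|U_k-U|\le C\rho\delta .
\]
Set $V'=\sum\theta_kU_k$ off $K'$, and $V'=U$ on $K'$. Since the derivatives of $\sum\theta_k$ vanish, off $K'$ we obtain
\[
|V'-U|\le C\delta^2,\qquad\norm{\nabla V'-G}\le C\delta,\qquad\norm{\nabla^2V'}\le C\delta/\rho\le C\ell(\delta)^\lambda .
\]
By the first bound and \eqref{eq:glue}, $V'$ is differentiable at the points of $K'$, with gradient $G$. The gradient of $V'$ has modulus $\omega_\lambda$: use the third bound if $\norm{x-y}\le\delta(x)/2$, and the second bound otherwise. By \eqref{eq:glue}, $V'$ fits $K'$. Finally, $V'=U=V$ on $K$.
\end{proof}

We can now prove Prop.~\ref{pr:test}. For i), take $\lambda=1$. Start from a compactly supported function that equals $\int_0^{\norm{x-z}}\omega_1$ near each $z\in\Sigma^0$ and is smooth elsewhere. It fits $\Sigma^0$ by \eqref{eq:euler}, since $\se(z)=0$ and $B_z=\{0\}$ for such $z$.

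For ii), take $\lambda=0$, and let $j$ be the dimension of the stratum $S$ containing $E$. We identify $\R^d$ with $\R^d\times\{0\}$. Start from a smooth function, with compact support disjoint from $\Sigma^{j-1}$, which near $E$ equals $\varphi$ composed with the projection on $S$. Its gradient is tangent to $S$ on $E$, so it fits $\Sigma^{j-1}\cup E$ by \eqref{eq:B2} and \eqref{eq:B1}.

In both cases, repeated use of Lemma~\ref{lm:ext} gives a function $\hat V$ that fits $\hat Q$, and in case ii) $\hat V=\varphi$ on $E$. By \eqref{eq:fit}, $\nabla\hat V$ is stratified on $\hat Q$. In particular, its last coordinate vanishes on $Q\times\{0\}$. For $x\in Q$, let $u=F(x)-F^*$ and $\hat x=(x,u)$. By \eqref{eq:fit} and \eqref{eq:euler},
\[
\nabla\hat V(x,0)\in\lambda\se(\hat x)+\lambda\Lambda\big((0,-u)\big)+C\cE(\hat x,|u|).
\]
The stratum of $\hat x$ lies in the graph of $F-F^*$ over a stratum of $\cS_0$. Hence the bounded vector $(\nabla_{\cS_0}F(x),-1)$ is orthogonal to $T_{\hat x}$. Taking the scalar product with this vector, we get
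\[
\scal{\nabla_x\hat V(x,0)}{\nabla_\cS F(x)}=\lambda u\,\ell(|u|)+O(|u|).
\]
So $\hat V(\cdot,0)$ is the required function $V$ or $h$.\qed

\subsection{Proof of Th.~\ref{th:main}}

From now on $\Sigma^j$, $d_j$ and $P_x$ refer to $\cS$, and $\tau_n=\sum_{i<n}\gamma_i$. On $\Omega_Q$ we have $x_n\in Q\cap\cX$ for large $n$. Take the scalar product of \eqref{eq:iter} with $x_{n+1}-x_n$, and use $\scal{v_n^\cX}{x_{n+1}-x_n}\ge0$. For large $n$ this gives
\begin{equation}\label{eq:step}
\norm{x_{n+1}-x_n}\le C\gamma_n(1+\norm{\eta_{n+1}}),\qquad\text{and hence}\qquad\norm{v_n^\cX}\le C(1+\norm{\eta_{n+1}}).
\end{equation}

We first need a polynomial bound on the values, with any positive exponent. The idea of following the iterates through nested neighborhoods of the strata comes from \cite{LS,CS}.

\begin{lemma}\label{lm:rate}
There is a deterministic $b>0$ such that, almost surely on $\Omega_Q$, the following holds for each $F^*\in\mathcal V$. If $\liminf F(x_n)\le F^*$, then $F(x_n)\le F^*+n^{-b}$ for all large $n$.
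\end{lemma}

\begin{proof}
\emph{Step 1: the noise.} There is $\kappa\in(0,\alpha)$ such that, almost surely on $\Omega_Q$, for all large $N$ and all $l\ge k\ge N$ with $\tau_l-\tau_k\le1$,
\begin{equation}\label{eq:noise}
\Big\lVert\sum_{i=k}^{l-1}\gamma_i\eta_{i+1}\Big\rVert\le N^{-\kappa},\qquad
\sum_{i=k}^{l-1}\gamma_i(1+\norm{\eta_{i+1}})\le C(\tau_l-\tau_k)+N^{-\kappa}.
\end{equation}
To see this, let $\xi_{i+1}$ be either $\eta_{i+1}\mathbf 1_{x_i\in Q}$ or its conditionally centered norm. Let $n_p$ be the first index of the block $J_p=\{i:p\le\tau_i<p+1\}$. By the inequalities of Burkholder, H\"older and Markov, the probability that some partial sum of $(\gamma_i\xi_{i+1})_{i\in J_p}$ exceeds $n_p^{-2\kappa}$ in norm is at most
\[
C\sum_{i\in J_p}i^{2\kappa q}\gamma_i^{1+q/2}.
\]
This is summable in $p$ for small $\kappa$. For large $N$, the interval $[k,l)$ meets at most two blocks, and they start after $N/2$ because $\beta<1$. The Borel--Cantelli lemma gives \eqref{eq:noise}.

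\emph{Step 2: two geometric estimates.} There is an integer $M\ge1$ with the following property. Let $\rho>0$ be small, and let $z\in\Sigma^j$ with $d_{j-1}(z)\ge\rho/2$. Let $x,x'\in Q\cap\cX$ and $z'\in\Sigma^j$ be within distance $\rho^M$ of $z$. Then, for all $v\in\partial f(x)$, $v'\in\partial g(x')$ and $v''\in\cN_\cX(x')$,
\begin{equation}\label{eq:local}
\begin{split}
\norm{P_z(v+v'+v'')-\nabla_\cS F(z)}&\le\rho(1+\norm{v''}),\\
|F(z')-F(z)-\scal{\nabla_\cS F(z)}{z'-z}|&\le\rho\norm{z'-z}.
\end{split}
\end{equation}
Indeed, for fixed $\rho$ the point $z$ ranges over a compact subset of the manifold $\Sigma^j\setminus\Sigma^{j-1}$, on which $F$ is $C^1$. The maps $\partial f$, $\partial g$ and $\cN_\cX$ have closed graphs. By \eqref{eq:proj} and compactness, \eqref{eq:local} therefore holds within some positive distance of $z$, uniformly in $z$. The supremum of the valid distances in $(0,1]$ is definable in $\R_{\rm an}$ as a function of $\rho$, so it exceeds a power of $\rho$.

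Next, there is $t_0>0$ such that, for $z\in Q$,
\begin{equation}\label{eq:slope}
0<F(z)-F^*\le t_0\quad\Longrightarrow\quad\norm{\nabla_\cS F(z)}\ge F(z)-F^*.
\end{equation}
Otherwise curve selection gives an arc of finite length in one stratum, along which $F\to F^*$ and $\norm{\nabla_\cS F}<F-F^*$. Then $\log(F-F^*)$ has finite variation on this arc, which is absurd.

\emph{Step 3: descent.} Let $N$ be large. Put $\rho_{-1}=\epsilon$ and $\rho_j=\rho_{j-1}^{M+2}$, where $\epsilon$ is the power of $N$ for which $\rho_{d+1}=N^{-\kappa}$. Let $l\ge k\ge N$, and let $\mu\ge0$ be a lower bound for $\norm{\nabla_\cS F}$ at the points of $Q$ within distance $\epsilon$ of $\{x_k,\dots,x_l\}$. We prove the following by descending induction on $j\in\{0,\dots,d+1\}$. If $d_{j-1}(x_i)>\rho_{j-1}$ for all $k<i<l$, then
\begin{equation}\label{eq:desc}
F(x_l)-F(x_k)\le(C\epsilon-\mu^2)(\tau_l-\tau_k)+C\rho_j .
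\end{equation}

For $j=d+1$ the hypothesis forces $l\le k+1$, and \eqref{eq:desc} follows from \eqref{eq:step}, \eqref{eq:noise} and $\gamma_k\le N^{-\kappa}$.

Let $j\le d$ and $\sigma=\rho_{j-1}^{M+1}$. Cut $[k,l]$ into at most $1+2(\tau_l-\tau_k)/\sigma$ consecutive intervals, each of duration at most $\sigma$. Since $\rho_j/\sigma\le\epsilon$, it suffices to treat one of them. So assume $\tau_l-\tau_k\le\sigma$. If $d_j(x_i)>\rho_j$ for all $k<i<l$, the induction hypothesis applies. Otherwise, let $k'\le l'$ be the first and last indices in $(k,l)$ with $d_j(x_i)\le\rho_j$. The induction hypothesis applies on $[k,k']$ and on $[l',l]$.

For the remaining interval, choose $z,z'\in\Sigma^j$ within distance $\rho_j$ of $x_{k'}$ and $x_{l'}$ respectively. Then $d_{j-1}(z)\ge\rho_{j-1}/2$. By \eqref{eq:step} and \eqref{eq:noise}, the points $x_{k'},\dots,x_{l'},z'$ are within distance $C\sigma\le\rho_{j-1}^M$ of $z$. Using \eqref{eq:local} with $\rho=\rho_{j-1}\le\epsilon$, together with \eqref{eq:iter}, \eqref{eq:step} and \eqref{eq:noise}, we find
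\begin{align*}
F(x_{l'})-F(x_{k'})&\le\scal{\nabla_\cS F(z)}{x_{l'}-x_{k'}}+\epsilon\norm{x_{l'}-x_{k'}}+C\rho_j\\
&\le(C\epsilon-\norm{\nabla_\cS F(z)}^2)(\tau_{l'}-\tau_{k'})+C\rho_j .
\end{align*}
This completes the induction. For $j=0$ the hypothesis always holds, since $d_{-1}=+\infty$.

\emph{Step 4: conclusion.} Put $u_n=F(x_n)-F^*$ and $s=N^{-2b}$. Choose $b>0$ so small that $\epsilon=o(s^2)$ and $s^2N^{1-\beta}\to+\infty$. If $k\ge N$ and $s\le u_i\le t_0/2$ throughout $[k,l]$, then \eqref{eq:slope} allows $\mu=s/2$ in \eqref{eq:desc}. Hence
\begin{equation}\label{eq:band}
u_l-u_k\le-s^2(\tau_l-\tau_k)/8+C\epsilon .
\end{equation}
Also $|u_{i+1}-u_i|\le C\epsilon$ for $i\ge N$. Consequently, if $u_k\le t$ for some $k\ge N$ and $t\in[s,t_0/4]$, then $u_l\le t+C\epsilon$ for all $l\ge k$. To check this, apply \eqref{eq:band} between the last crossing of $t$ and a first violation of the bound.

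Taking $t=t_0/4$ shows that $u_n\le t_0/2$ eventually. For large $N$, \eqref{eq:band} then prevents $u_n$ from staying above $s$ on $[N,2N]$, because $\tau_{2N}-\tau_N\ge cN^{1-\beta}$. Taking $t=s$, we get $u_n\le2s$ for $n\ge2N$. The choice $N=\lfloor n/2\rfloor$ ends the proof.
\end{proof}

The next lemma says that a drift of order $\gamma_n^2$ cannot stop the noise at a barrier. It is in the spirit of Pemantle's nonconvergence argument \cite{Pem}, with the condition $\sum\gamma_n^2=+\infty$ in place of an unstable direction.

\begin{lemma}\label{lm:barrier}
Let $(Y_n)$ and $(\zeta_n)$ be adapted sequences in $\R$ and $\R^d$, and let $\theta\in\R$ and $K\ge1$. Consider the event that, for all large $n$, we have $\norm{x_n}\le K$, and $Y_n>\theta$ implies
\[
K^{-1}\le\norm{\zeta_n}\le K,\qquad Y_{n+1}-Y_n\ge\Delta_{n+1}:=\gamma_n\scal{\zeta_n}{\eta_{n+1}}-K\gamma_n^2(1+\norm{\eta_{n+1}}^2).
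\]
Almost surely on this event, $\limsup Y_n\notin(\theta,+\infty)$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be a small constant, chosen below. It suffices to exclude $t<\limsup Y_n<t+\delta$ for each rational $t\ge\theta$. Put $Z_n=(Y_n-t)_+$. Let $I_n$ be the indicator of the event
\[
\{0<Z_n\le\delta,\ \norm{x_n}\le K,\ K^{-1}\le\norm{\zeta_n}\le K\},
\]
and let $W_{n+1}=I_n\big(2Z_n\Delta_{n+1}+(\Delta_{n+1})_+^2\big)$. For $z\ge0$ we have $(z+\Delta)_+^2\ge z^2+2z\Delta+\Delta_+^2$. So, on the event to be excluded,
\begin{equation}\label{eq:Z}
Z_{n+1}^2\ge Z_n^2+W_{n+1}\qquad\text{for all large }n .
\end{equation}

When $I_n=1$, the variable $\scal{\zeta_n}{\eta_{n+1}}$ is conditionally centered, with variance at least $c$ and $q$-th moment at most $C$. By H\"older's inequality, its positive part has conditional mean at least $c$. Therefore, for small $\delta$ and large $n$,
\[
\E[W_{n+1}|\cF_n]\ge I_n\big((c\gamma_n-C\gamma_n^2)_+^2-C\delta\gamma_n^2\big)\ge cI_n\gamma_n^2 .
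\]

Let $s_n=1+\sum_{i\le n}I_i\gamma_i^2$ and $\bar W_{n+1}=W_{n+1}-\E[W_{n+1}|\cF_n]$. The variable $W_{n+1}$ is the sum of $2I_nZ_n\gamma_n\scal{\zeta_n}{\eta_{n+1}}$ and of a term bounded by $CI_n\gamma_n^2(1+\norm{\eta_{n+1}}^2)$. Their conditional moments, of orders $p=2$ and $p=\min(2,q/2)$ respectively, are at most $CI_n\gamma_n^2$. Moreover, $\sum I_n\gamma_n^2/s_n^p<+\infty$ for every $p>1$. By Chow's theorem \cite[Th.~2.17]{HH}, the series $\sum\bar W_{n+1}/s_n$ converges almost surely.

If $s_n\to+\infty$, Kronecker's lemma gives $\sum_{i\le n}W_{i+1}\to+\infty$. This contradicts \eqref{eq:Z}, since $(Z_n)$ is bounded. If $(s_n)$ is bounded, then $\sum\bar W_{n+1}$ converges by Abel's test, and \eqref{eq:Z} yields $\liminf Z_n=\limsup Z_n>0$. Then $I_n=1$ eventually, so $s_n\to+\infty$, which is again a contradiction.
\end{proof}

We finish with a touching-ball argument, as in Hopf's strong maximum principle. Let $S\subset\cM$ be a stratum of positive dimension, and let $F^*$ be the value of $F$ on $S$. Fix a countable dense subset of $S$. Call an open ball $U=B(y,r)$ \emph{good} if $y$ belongs to this subset, $r$ is rational, and:
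\begin{itemize}
\item $\overline U\subset\intr Q$, and $E=\overline U\cap S$ is compact;
\item $F\ge F^*$ on $\overline U\cap\cX$;
\item $P_z(z-y)\ne0$ for all $z\in E\setminus\{y\}$.
\end{itemize}

\begin{lemma}\label{lm:touch}
For each good ball, the event $\Omega_Q\cap\{L\cap\overline U\subset S,\ 0<d_L(y)<r/2\}$ is negligible.
\end{lemma}

\begin{proof}
Take $V$ and $h$ from Prop.~\ref{pr:test}, with $h=-\norm{\cdot-y}^2$ on $E$ and with a common constant $C_0$. With $b$ from Lemma~\ref{lm:rate}, define for $n\ge2$
\[
a_n=\frac{2C_0}{b\log n},\qquad H_n=h-a_nV,\qquad\Gamma_n(x)=\scal{\nabla H_n(x)}{\nabla_\cS g(x)}\quad(x\in Q).
\]
We work on the event of the statement, with $n$ large.

Since $L$ meets $S$, Lemma~\ref{lm:rate} applies. If $x_n\in U$, then $u=F(x_n)-F^*$ lies in $[0,n^{-b}]$, so $u\,\ell(u)\ge bu\log n$. By Prop.~\ref{pr:test},
\begin{equation}\label{eq:sign}
\scal{\nabla H_n(x_n)}{\nabla_\cS F(x_n)}\le u\,(C_0+a_nC_0-a_nb\log n)\le0 .
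\end{equation}

Let $t_n=\gamma_n(1+\norm{\eta_{n+1}})$. We have $a_n\ell(t_n)\le a_n\ell(\gamma_n)\le C$. By \eqref{eq:step}, $\nabla H_n$ therefore varies by at most $Ct_n$ on the segment $[x_n,x_{n+1}]$. Put $\zeta_n=\nabla H_n(x_n)$. If $x_n\in U$, then
\begin{align*}
H_n(x_{n+1})-H_n(x_n)&\ge\gamma_n\scal{\zeta_n}{\eta_{n+1}-v_n}-\gamma_n\scal{\nabla H_n(x_{n+1})}{v_n^g+v_n^\cX}-Ct_n^2\\
&\ge\gamma_n\scal{\zeta_n}{\eta_{n+1}}+\gamma_n\big(\Gamma_n(x_n)-\Gamma_n(x_{n+1})\big)-Ct_n^2 .
\end{align*}
The first line uses \eqref{eq:iter} and \eqref{eq:step}. The second uses \eqref{eq:proj}, the fact that $\nabla H_n$ is stratified, and \eqref{eq:sign}.

The sequences $(a_n)$ and $(\gamma_n)$ are nonincreasing. So there is $C_1$ such that, on $Q$, the function $H_n+\gamma_n\Gamma_n$ changes by at most $C_1(a_n-a_{n+1}+\gamma_n-\gamma_{n+1})$ from $n$ to $n+1$. Define the adapted sequence
\[
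Y_n=\begin{cases}H_n(x_n)+\gamma_n\Gamma_n(x_n)-C_1(a_n+\gamma_n)&\text{if }x_n\in U,\\-r^2&\text{otherwise.}\end{cases}
\]
Whenever $x_n,x_{n+1}\in U$, we have $Y_{n+1}-Y_n\ge\gamma_n\scal{\zeta_n}{\eta_{n+1}}-Ct_n^2$.

Let $\theta=-r^2/4$. Since $L\cap\overline U\subset E$, we have $\limsup Y_n=-d_L(y)^2\in(\theta,0)$. Along the indices with $Y_n>\theta$, the iterates approach the compact set $L\cap\overline B(y,r/2)$. On this set $\nabla h(z)=-2P_z(z-y)\ne0$. Moreover, $x_{n+1}-x_n\to0$ by \eqref{eq:step} and \eqref{eq:noise}. So, for all large such indices, $x_n$ and $x_{n+1}$ lie in $U$ and $\norm{\zeta_n}$ is bounded away from zero. The event of Lemma~\ref{lm:barrier} thus holds for some integer $K$, while $\limsup Y_n\in(\theta,+\infty)$. This has probability zero.
\end{proof}

Discard the null set of Lemma~\ref{lm:rate} and the countably many null sets of Lemma~\ref{lm:touch}. Suppose that, for a remaining outcome in $\Omega_Q$, some stratum $S\subset\cM$ satisfies $\emptyset\ne S\cap L\ne S$. Choose such an $S$ of maximal dimension. Since $S$ is connected and $L$ is closed, some point $p\in S\cap L$ lies in the closure of $S\setminus L$.

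We claim that $L\subset S$ near $p$. Lemma~\ref{lm:rate} gives $F\le F(p)$ on $L$, and $F\ge F(p)$ on $\cX$ near $p$. So the points of $L$ near $p$ are local minimizers. Suppose that another stratum $S'$ meets $L$ arbitrarily close to $p$. Then $S'\subset\cM$, $S\subset\overline{S'}$ and $\dim S'>\dim S$. By maximality $S'\subset L$, and hence $S\subset L$, which is false. This proves the claim.

Now take a small rational $r$, and a point $y\in S\setminus L$ of the countable dense subset with $\norm{y-p}<r/2$. The ball $U=B(y,r)$ is good, $L\cap\overline U\subset S$, and $0<d_L(y)<r/2$. This is one of the discarded events, and the theorem is proved.\qed

\subsection{Proof of Th.~\ref{th:sym}}

Let $Q$ be a ball of integer radius centered at the origin, and let $\cS$ be an admissible stratification of $Q$. The linear map $(x,u)\mapsto(\Phi_tx,u)$ preserves all the requirements of Definition~\ref{def:adm}, with new constants. So $\Phi_t\cS$ is an admissible stratification of the window $\Phi_tQ$. Apply Th.~\ref{th:main} to it for every rational $t$.

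On $\Omega_Q$ we have $L\subset\intr\Phi_tQ$ for all small $t$. Hence, almost surely on $\Omega_Q$, the set $\Phi_{-t}(L\cap\cM)$ is a union of strata of $\cS$ for every small rational $t$. There are only finitely many such unions. By the pigeonhole principle, the group $\{t:\Phi_t(L\cap\cM)=L\cap\cM\}$ has arbitrarily small nonzero elements, so it is dense in $\R$. Since $L$ is closed, it contains the orbit of each point of $L\cap\cM$. A union over $Q$ ends the proof.\qed

\subsection{Proof of Prop.~\ref{pr:ex1}}

Let $h=s^2-6y^2$ and $\Psi=h_+^3$. The function $\Psi$ has a locally Lipschitz Hessian, and the projection on $\cX$ does not increase it. On $\{h\ge0\}$ we have
\[
\scal{\nabla h}{\nabla f}=4s^{14}y^2-192y^{16}\ge3s^{14}y^2 .
\]
The Laplacian of $\Psi$ is $h_+(-6s^2+1044y^2)$. On $\cX$ we also have $\norm{\nabla^2\Psi}\le Ch_+$ and $\norm{\nabla f}\le C|y|$. Taylor's formula at $x_n=(s,y)\in\cX$ gives
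\[
\E[\Psi(x_{n+1})|\cF_n]-\Psi(x_n)\le-9\gamma_nh_+^2s^{14}y^2+\gamma_n^2h_+(-3s^2+C_1y^2)+C\gamma_n^3 .
\]

Put $t=h_+s^2$, so that $t\ge\Psi(x_n)$. If $C_1y^2\le s^2$, the right-hand side is at most $-2\gamma_n^2t+C\gamma_n^3$. Otherwise, $h_+^2s^{14}y^2\ge t^5/C_1$ and $h_+y^2\le t/6$. The right-hand side is then at most
\[
-2\gamma_n^2t+(C\gamma_n^2t-c\gamma_nt^5)+C\gamma_n^3\le-2\gamma_n^2t+C\gamma_n^{9/4}.
\]
In both cases $\E[\Psi(x_{n+1})|\cF_n]\le\Psi(x_n)-2\gamma_n^2\Psi(x_n)+C\gamma_n^{9/4}$. Since $\sum\gamma_n^{9/4}<+\infty=\sum\gamma_n^2$, the Robbins--Siegmund theorem \cite{RS} gives $\Psi(x_n)\to0$ almost surely.

By \cite[Prop.~5]{Sch}, each $x\in L$ satisfies $0\in\nabla f(x)+\cN_\cX(x)$. The scalar product with $x$ gives $16f(x)\le0$, so $y=0$. Together with $\Psi(x)=0$, this forces $x=(0,0)$.\qed

\subsection{Proof of Prop.~\ref{pr:ex2}}

Let $W(y)=\int_0^yt\log(1/|t|)\,dt$ and $h=s-s^*+W(y)-W(z)$. A direct computation gives $\scal{\nabla h}{\nabla f}=0$ on $\cX$. Take $\eta_{n+1}=(\varepsilon_1,\sigma_y\varepsilon_2,\sigma_z\varepsilon_3)$, where the $\varepsilon_i$ are fresh independent uniform signs, and
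\[
(\sigma_y,\sigma_z)=(5,1)\ \text{ if }h(x_n)<0,\qquad(\sigma_y,\sigma_z)=(1,5)\ \text{ otherwise.}
\]
Assumption~\ref{hyp:algo} is satisfied.

We first show that, almost surely, the event $A_n=\{|y_n|,|z_n|\le n^{-1/20}\}$ holds for all large $n$. By Azuma's inequality and the Borel--Cantelli lemma, the first bound in \eqref{eq:noise} holds with $\kappa=1/5$. While $|y_i|\ge N^{-1/15}$, the gradient pushes $y_i$ towards zero at a speed of at least $|y_i|^{5/2}\ge N^{-1/6}$, and the projection does not increase $|y_i|$. On such a stretch $[k,l]$, with $k\ge N$ and $N$ large, the sign of $y_i$ is constant and
\[
|y_l|-|y_k|\le-\tfrac12N^{-1/6}(\tau_l-\tau_k)+N^{-1/5}.
\]
As in Step 4 of Lemma~\ref{lm:rate}, it follows that $|y_n|\le2N^{-1/15}$ for $n\ge2N$. The same argument applies to $z_n$.

On $A_n$, the increment $\Delta$ of $y_n$ satisfies $|\Delta|=(\sigma_y+o(1))n^{-1/2}$, uniformly. Consider the remainder
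\[
R_y=W(y_n+\Delta)-W(y_n)-W'(y_n)\Delta=\Delta^2\int_0^1(1-t)\Big(\log\frac1{|y_n+t\Delta|}-1\Big)dt .
\]
The integral lies between $\frac1{40}\log n-C$ and $\frac12\log(1/|\Delta|)+C\le\frac14\log n+C$. The same holds for the remainder $R_z$. Since $25/40>1/4$, for large $n$ the difference $R=R_y-R_z$ satisfies
\[
h(x_n)R\le-c\,|h(x_n)|\frac{\log n}n,\qquad|R|\le C\frac{\log n}n .
\]

Before the projection, the increment of $h$ is $\gamma_n\scal{\nabla h(x_n)}{\eta_{n+1}}+R$. On $A_n$ and for large $n$, the projection acts only on $s$, and it does not increase $|h|$ because $|s^*|<1/2$. Writing $h_n=h(x_n)$, we obtain
\begin{align*}
\E[h_{n+1}^4|\cF_n]&\le h_n^4-c\frac{\log n}n|h_n|^3+\frac Cnh_n^2+\frac C{n^2}+C\mathbf 1_{A_n^c}\\
&\le h_n^4-\frac c2\frac{\log n}n|h_n|^3+\frac C{n\log^2n}+C\mathbf 1_{A_n^c}.
\end{align*}
The last two terms are almost surely summable. By \cite{RS}, $h_n^4$ converges and $\sum|h_n|^3(\log n)/n$ is finite. Hence $h_n\to0$, and $x_n\to(s^*,0,0)$ almost surely.\qed

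\end{document}
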